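# Sharp Uniform Bounds for Kernel Estimation of Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an autoregression, each innovation reappears in later regressors, so one cannot condition on the design. We determine what this feedback costs kernel ridge regression in the supremum norm. For nonlinear vector autoregressions of dimension $d$ and order $p$, with sample size $T$ and penalty $\lambda$, Düker and Waterbury (2025) bounded the stochastic error by $\lambda^{-1}T^{-1/2}$ up to logarithms. For kernels of smoothness $\alpha$, we replace this by $(\lambda T)^{-1/2}$ plus a feedback term and a misspecification term. All three terms are sharp up to logarithms. The feedback term is caused by the overlap of consecutive lag vectors, and it can dominate if and only if $d(p-1)>2\alpha$. Fitting only every $p$-th observation removes it. For the Gaussian kernel with Gaussian noise, the resulting rates over the whole state space are minimax optimal up to logarithms. The main tool is an estimate for the off-diagonal entries of the kernel hat matrix.

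## 1 Introduction

A fitted time series model is often evaluated at states that the sample has rarely visited, for instance when forecasts are iterated or when the response to a large shock is studied. An average error bound says little about such states. This motivates guarantees that hold uniformly over the state space. We study them for kernel ridge regression (KRR), the penalized least squares estimator in a reproducing kernel Hilbert space (RKHS).

*Nonlinear vector autoregression:* Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary $\mathbb R^d$-valued process with
$$X_t=g(X_{t-1},\dots,X_{t-p})+\varepsilon_t. \tag{1.1}$$
Let $\widehat g$ be the KRR estimator with penalty $\lambda$, let $g_\lambda$ be its population version, and put $\beta=\|g-g_\lambda\|_\infty$. Theorem 3.1 of Düker and Waterbury (2025) gives, with high probability and up to logarithms,
$$\|\widehat g-g\|_\infty\lesssim \beta+\frac1{\lambda\sqrt T}. \tag{1.2}$$
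For kernels of smoothness $\alpha$ and penalties almost as small as $1/T$, we prove, again up to logarithms, that
$$\|\widehat g-g_\lambda\|_\infty\lesssim\frac{1+\beta}{\sqrt{\lambda T}}+\frac{\lambda^{-\theta_{p-1}}}{T\sqrt\lambda}+\beta\,\frac{\lambda^{-\theta_p}}{T\sqrt\lambda},\qquad \theta_k\doteq\frac{dk}{dk+2\alpha}. \tag{1.3}$$
We also construct fixed kernels for which these terms are attained. When $g$ satisfies a source condition of order $r\in(1/2,1]$, the bound (1.2) yields the rate $T^{-(2r-1)/(4r+2)}$. We obtain $T^{-(2r-1)/(4r)}$ if $r>\theta_{p-1}$, and for all such $r$ if only every $p$-th regression pair is used. No estimator achieves a better exponent in general. For $r=1$, the rate improves from $T^{-1/6}$ to $T^{-1/4}$.

The proof of (1.2) passes through the RKHS norm, which adds up the noise in all directions. We work with one direction at a time. The difficulty is that the weight given by KRR to $\varepsilon_t$ itself depends on $\varepsilon_t$. We show that, to leading order, this dependence only shifts the mean of the estimator, and we find the worst-case size of the shift.

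*Literature review:* For classical regression, uniform bounds for KRR appear in Smale and Zhou (2005), Yang, Bhattacharya, and Pati (2017), Fischer and Steinwart (2020), Liu and Li (2023), Tuo and Zou (2024), Hou and Li (2026), and Peng (2026). The sharp arguments in that setting use that the noise is centered given the entire design, which fails in (1.1). Chen and Christensen (2015) obtain optimal uniform rates with dependent regressors for spline and wavelet series on compact domains.

Learning from one trajectory under quadratic loss is studied by Ziemann, Sandberg, and Matni (2022), Kachaiev, Villa, and Rosasco (2026), and Kachaiev, Brogat-Motte, Villa, and Rosasco (2026). The last of these recovers the $L^2$ rates of independent sampling. For the supremum norm, the closest work is Düker and Waterbury (2025).

When $g$ belongs to the RKHS, self-normalized martingale inequalities also apply to (1.1); see Chowdhury and Gopalan (2017). They multiply the first term of (1.3) by the square root of the information gain. This factor is polylogarithmic for the Gaussian kernel, but of order $\lambda^{-\theta_p/2}$ for Matérn kernels. Lattimore (2023) and Hu and Simchi-Levi (2026) show that such a factor is unavoidable for general kernels and adaptive designs. Our result removes it from the leading term for autoregressive designs.

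Bias from feedback is familiar in linear models. It goes back to Nickell (1981), and Mikusheva and Sølvsten (2023) express it through the subdiagonals of the projection matrix. Our second term is a kernel counterpart of this effect. As in those works and in Hu and Simchi-Levi (2026), our lower bounds combine one coefficient of interest with many nuisance features.

*Outline of the paper:* Section 2 defines the estimator and lists the assumptions. Section 3 states and discusses the results and gives examples. Section 4 collects standard tools. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

*Notation:* The symbol $\|\cdot\|$ denotes a Euclidean, Hilbert space or operator norm. For a scalar or vector-valued function, $\|f\|_S=\sup_{y\in S}\max_i|f_i(y)|$, and $\|f\|_\infty$ is this quantity for the whole domain. For a random element $W$ and $q<\infty$, we write $\|W\|_q=(\mathbb E\|W\|^q)^{1/q}$. We set $(f\otimes h)u=\langle h,u\rangle f$ and $\mathbb N=\{1,2,\dots\}$. The order on self-adjoint operators is $\preceq$. The constants $c,C>0$ may change from line to line.

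## 2 Preliminaries

The process takes values in a Borel set $\mathcal X\subseteq\mathbb R^d$. The lag vectors $Y_t=(X_t',\dots,X_{t-p+1}')'$ form a Markov chain on $\mathcal X^p$, with transition kernel $P$ and stationary law $\pi$. For $i=1,\dots,d$, let $K_i$ be a measurable positive semidefinite kernel on $\mathcal X^p$ with separable RKHS $\mathbb H_i$. Write
$$K_{i,y}=K_i(y,\cdot),\qquad \Sigma_i=\int K_{i,y}\otimes K_{i,y}\,\pi(dy).$$

### 2.1 Kernel ridge regression

Fix a *stride* $\tau\in\{1,\dots,p\}$. The data are the pairs $D_t=(Y_{\tau t-1},X_{\tau t})$, $t=1,\dots,T$. The components of the estimator and of its population version are
$$\widehat g_i=\operatorname*{argmin}_{f\in\mathbb H_i}\Big\{\frac1T\sum_{t=1}^T\big(X_{i,\tau t}-f(Y_{\tau t-1})\big)^2+\lambda\|f\|^2\Big\},\qquad g_{i,\lambda}=\operatorname*{argmin}_{f\in\mathbb H_i}\Big\{\|g_i-f\|_{L^2(\pi)}^2+\lambda\|f\|^2\Big\}. \tag{2.1}$$
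For $\tau=p$, the regressors do not overlap. For $\tau=1$, this is the estimator of Düker and Waterbury (2025). They count observations instead of pairs, which rescales $\lambda$ by $1+O(1/T)$ and moves $g_\lambda$ by only $O(\lambda^{-1/2}/T)$ in the supremum norm.

Let $\mathbf K_i$ be the Gram matrix of the $T$ regressors. The *hat matrix* of component $i$ is $\mathbf K_i(\mathbf K_i+\lambda TI)^{-1}$. For a nonempty set $S\subseteq\mathcal X^p$, put
$$\Lambda_S=\max\Big\{1,\ \max_i\sup_{y\in S}\|(\Sigma_i+\lambda)^{-1/2}K_{i,y}\|\Big\}.$$

### 2.2 Assumptions

We impose conditions on the dynamics, the kernels and the noise.

**Assumption G.1** (Bounded dynamics). $\|g\|_\infty\le M_g$.

**Assumption G.2** (Uniform ergodicity). For some $C_0<\infty$ and $\varrho\in(0,1)$, we have $\sup_y\|P^n(y,\cdot)-\pi\|_{\rm TV}\le C_0\varrho^n$ for all $n\ge0$.

**Assumption K.1** (Bounded kernel). For some $\kappa\ge1$, we have $K_i(y,y)\le\kappa^2$ for all $i$ and $y$.

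**Assumption K.2** (Smoothness). There are $\alpha,L>0$ with the following property. For each $i$ and each cube $Q\subset\mathbb R^{dp}$ of side $h$, some $\mathbb H_i$-valued polynomial $P_Q$ of degree at most $\lfloor\alpha\rfloor$ satisfies $\|K_{i,y}-P_Q(y)\|\le Lh^\alpha$ on $Q\cap\mathcal X^p$.

**Assumption K.3** (Covering). There is $A_0<\infty$ such that, for each $i$ and $u\ge2$, the set $\mathcal X^p$ splits into at most $u^{A_0}$ classes with the following property. If $x,x'$ are in the same class and $\|y\|_\infty\le u$, then $|K_i(x,y)-K_i(x',y)|\le1/u$.

**Assumption N.1** (Sub-Gaussian noise). The $\varepsilon_t$ are i.i.d. and centered, and $\varepsilon_t$ is independent of $\{X_s\}_{s<t}$. Each coordinate is sub-Gaussian with variance proxy $\sigma^2$.

**Assumption N.2** (Bounded density). The vector $\varepsilon_t$ has a Lebesgue density bounded by $M_\varepsilon$.

**Remark 2.1.** Suppose G.1 holds and the noise density is bounded below on compact subsets of $\mathbb R^d$. Then $P^p$ satisfies Doeblin's condition, so G.2 holds with constants that depend on $g$ only through $M_g$. Assumptions K.2 and K.3 take the place of the Mercer conditions in Düker and Waterbury (2025). They hold for all the example kernels of that paper; see Section 3.2.

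## 3 Uniform concentration results for kernel estimators

Section 3.1 contains the upper bounds and shows that they are sharp. Section 3.2 applies them to specific kernels.

### 3.1 Main results

Recall $\beta=\|g-g_\lambda\|_\infty$ and $\theta_k=dk/(dk+2\alpha)$. Throughout,
$$T\ge T_0,\qquad (\log T)^A/T\le\lambda\le1. \tag{3.1}$$
Fix $a\ge2$. Each statement below asserts the existence of exponents $A,c_0$ and constants $c,C,T_0$ for which it holds under (3.1). Note that $\Lambda_S\le\kappa\lambda^{-1/2}$ for every $S$.

**Theorem 3.1.** *Suppose G.1, G.2, K.1–K.3, N.1 and N.2, and let*
$$\delta=(1+\beta)\sqrt{\frac{\log T}T}+\frac{(\log T)^{c_0}}T\big(\lambda^{-\theta_{p-\tau}}+\beta\lambda^{-\theta_p}\big).$$
*For each $S$, with probability at least $1-T^{-a}$,*
$$\|\widehat g-g_\lambda\|_S\le C\Lambda_S\,\delta. \tag{3.2}$$
*The same bound holds in root mean square. In particular, $\|\widehat g-g\|_\infty\le\beta+C\lambda^{-1/2}\delta$ with probability at least $1-T^{-a}$.*

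*Under G.1, G.2, K.1 and N.1 alone, $\|\widehat g-g_\lambda\|_\infty\le C\lambda^{-1}\sqrt{\log(T)/T}$ with the same probability.*

The last assertion shows that (1.2) needs no Mercer expansion. Under a source condition, the misspecification term disappears.

**Theorem 3.2.** *In addition to the assumptions for (3.2), suppose $g_i=\Sigma_i^{r-1/2}h_i$ with $\|h_i\|\le M_h$ and $r\in[1/2,1]$. For each $S$, with probability at least $1-T^{-a}$,*
$$\|\widehat g-g\|_S\le C\Lambda_S\Big(\lambda^r+\sqrt{\frac{\log T}T}+\frac{(\log T)^{c_0}}T\lambda^{-\theta_{p-\tau}}\Big). \tag{3.3}$$
*If $r>\max\{1/2,\theta_{p-\tau}\}$ and $\lambda=(\log(T)/T)^{1/(2r)}$, this gives*
$$\|\widehat g-g\|_\infty\le C\big(\log(T)/T\big)^{(2r-1)/(4r)}. \tag{3.4}$$

Both theorems rest on the following estimate.

**Theorem 3.3.** *Suppose G.1, G.2, K.1, K.2, N.1 and N.2. The hat matrix $H$ of each component satisfies*
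$$\max_{s\ne t}\|H_{st}\|_2\le C\frac{(\log T)^{c_0}}T\big(\lambda^{-1/2}+\lambda^{-\theta_{p-\tau}}\big),\qquad \max_t\|H_{tt}\|_2\le C\frac{(\log T)^{c_0}}T\big(\lambda^{-1/2}+\lambda^{-\theta_p}\big).$$

The next result matches (3.2) for $\tau=1$ and $S=\mathcal X^p$, over the whole range (3.1).

**Theorem 3.4.** *Let $\mathcal X=\mathbb R^d$, $\varepsilon_t\sim\mathcal N(0,I_d)$, $\tau=1$ and $\alpha>0$. Consider either of the following cases:*

*(a) $p\ge2$, $g\equiv0$ and $k=p-1$;*

*(b) $dp\ge2$, $g\equiv(1,0,\dots,0)'$ and $k=p$.*

*There is a kernel $K_1=\dots=K_d$, independent of $T$ and $\lambda$, that satisfies K.1–K.3 with this $\alpha$, has $g_\lambda=0$ for all $\lambda$, and gives*
$$\big(\mathbb E\|\widehat g-g_\lambda\|_\infty^2\big)^{1/2}\ge\frac c{\sqrt\lambda}\Big(\frac1{\sqrt T}+\frac{\lambda^{-\theta_k}}{T\log T}\Big). \tag{3.5}$$
*If $\lambda=T^{-\gamma}$ with $(1/2+\theta_k)^{-1}<\gamma<1$, then $\|\widehat g-g\|_\infty\to\infty$ in probability.*

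*Constants:* The exponents $A$ and $c_0$ depend only on $d,p,\alpha$. The other constants may also depend on $a$, $r$, $M_h$ and the constants in the assumptions. They do not depend on $T$, $\lambda$ or $S$. We have not optimized $A$ or $c_0$.

*Rate of convergence:* The bound (1.2) is informative only for $\lambda\gg T^{-1/2}$. In that range the first term of $\delta$ dominates, so for bounded $\beta$ we gain a factor $\sqrt\lambda$. The penalty used in (3.4) is, up to logarithms, at most $T^{-1/2}$, where (1.2) no longer tends to zero. The source condition in Theorem 3.2 is the RKHS form of the condition $L_{\mathcal K}^{-r}g\in L^2(\pi)$ used by Düker and Waterbury (2025).

*Connection to overlapping lags:* Consecutive regressors share $d(p-1)$ coordinates when $\tau=1$. If $d(p-1)\le2\alpha$, then $\theta_{p-1}\le1/2$, and the feedback term is dominated throughout (3.1). This covers all first-order models. If $d(p-1)>2\alpha$, the range of $\gamma$ in Theorem 3.4(a) is nonempty. KRR then diverges on Gaussian white noise although $\lambda T\to\infty$. With the same kernel and penalty, the estimator with stride $p$ is uniformly consistent by Theorem 3.1. These lower bounds concern the worst case over the kernel class. We do not claim that the feedback term is attained by Matérn kernels.

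### 3.2 Examples

It suffices to check K.2 for any feature map of the kernel. Indeed, the approximating polynomial can be projected onto the closed span of the features, which is isometric to the RKHS.

#### 3.2.1 Translation-invariant kernels

Let $K(x,y)=\int e^{\mathrm iz'(x-y)}\mu(dz)$. On a cube of side $h$, approximate $e^{\mathrm iz'y}$ by its Taylor polynomial when $h\|z\|\le1$, and by zero otherwise. This proves K.2 whenever
$$\int\min\{1,h\|z\|\}^{2\lfloor\alpha\rfloor+2}\mu(dz)\le Ch^{2\alpha}. \tag{3.6}$$
Thus K.2 holds for the Gaussian kernel with every $\alpha$, for the Matérn kernel of order $\nu$ with $\alpha=\nu$, and for the univariate periodic Sobolev kernel of order $s$ with $\alpha=s-1/2$.

These kernels are Hölder continuous. For K.3, split one period into small intervals in the periodic case. In the other two cases, split $[-Cu,Cu]^{dp}$ into small cubes and let its complement be one further class.

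*Gaussian kernel:* Let $K_i(x,y)=\exp(-b_0\|x-y\|^2)$ and $\varepsilon_t\sim\mathcal N(0,I_d)$. Let $\mathcal F_r$ consist of all $g$ with $\|g\|_\infty\le1$ that satisfy the source condition of Theorem 3.2 with $M_h=1$, under their own stationary law. Since $\alpha$ is arbitrary, (3.4) holds uniformly over $\mathcal F_r$ for every stride and every $r\in(1/2,1]$.

**Theorem 3.5.** *In this setting, for $r\in(1/2,1]$ and large $T$, every estimator $\widetilde g$ based on $X_{1-p},\dots,X_{pT}$ satisfies*
$$\sup_{g\in\mathcal F_r}\mathbb P_g\Big(\|\widetilde g-g\|_\infty\ge c\,T^{-(2r-1)/(4r)}(\log T)^{-3/4}\Big)\ge\frac14 .$$

*Matérn kernel:* Let $S$ be bounded, and let the noise density be bounded below on compact sets. Suppose $\|f\|_{L^2(\pi)}^2+\lambda\|f\|^2\le1$. Then K.2 and the equivalence of norms on polynomials give $f(y)^2\le C(h^{-dp}+h^{2\nu}/\lambda)$ for $y\in S$ and $h\le1$. Optimizing over $h$ gives $\Lambda_S^2\le C\lambda^{-\theta_p}$.

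Now suppose only that $g_i\in\mathbb H_i$ and $d(p-\tau)\le2\nu$. With $r=1/2$ and $\lambda=(\log T)^A/T$, the bound (3.3) gives the rate $T^{-\nu/(2\nu+dp)}$ on $S$, up to logarithms. This is the exponent obtained for classical regression by Tuo and Zou (2024).

#### 3.2.2 Finite-rank kernels

The Mercer sigmoid kernel, and the polynomial kernel on a bounded state space, have finitely many bounded features with bounded derivatives. They therefore satisfy K.1–K.3 for every $\alpha$.

## 4 Auxiliary results

### 4.1 Operator notation

From now on we fix one component and drop the index $i$ from $K_i$, $\Sigma_i$, $g_i$ and the estimators. Put
$$\Sigma_\lambda=\Sigma+\lambda,\qquad \psi(y)=\Sigma_\lambda^{-1/2}K_y,\qquad \Gamma=\int\psi\otimes\psi\,d\pi,\qquad R=\kappa^2/\lambda .$$
Then $\Gamma\preceq I$ and $\|\psi(y)\|^2\le R$.

Let $b=g-g_\lambda$ and $\zeta=\int b\psi\,d\pi$. Comparison with $f=0$ in (2.1) gives $\|b\|_{L^2(\pi)}^2+\lambda\|g_\lambda\|^2\le M_g^2$. Hence $\|\zeta\|\le M_g$ and $\beta\le C\sqrt R$.

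The variables $\psi_t=\psi(Y_{\tau t-1})$, $b_t=b(Y_{\tau t-1})$ and $e_t=X_{i,\tau t}-g(Y_{\tau t-1})$ are functions of $D_t$. Define
$$\Delta=\frac1T\sum_t\psi_t\otimes\psi_t-\Gamma,\qquad \xi^e=\frac1T\sum_te_t\psi_t,\qquad \xi^b=\frac1T\sum_t(b_t\psi_t-\zeta),$$
and set $\xi=\xi^e+\xi^b$ and $B=(I+\Delta)^{-1}$. The normal equations of (2.1) are
$$\lambda\widehat g=\frac1T\sum_t\big(X_{i,\tau t}-\widehat g(Y_{\tau t-1})\big)K_{Y_{\tau t-1}},\qquad \lambda g_\lambda=\int b(y)K_y\,\pi(dy). \tag{4.1}$$
Consequently,
$$\eta\doteq\Sigma_\lambda^{1/2}(\widehat g-g_\lambda)=B\xi,\qquad(\widehat g-g_\lambda)(y)=\langle\psi(y),\eta\rangle,\qquad H_{st}=\frac1T\langle\psi_s,B\psi_t\rangle. \tag{4.2}$$
For $J\subseteq\{1,\dots,T\}$, let $B_J=(\lambda\Sigma_\lambda^{-1}+T^{-1}\sum_{t\notin J}\psi_t\otimes\psi_t)^{-1}$. Then $B_\emptyset=B$, $\|B_J\|\le1+R$, and
$$B_J-B=\frac1T\sum_{s\in J}(B_J\psi_s)\otimes(B\psi_s). \tag{4.3}$$

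We use the abbreviations
$$\ell=\log T,\qquad q=\lceil a\ell\rceil,\qquad m=\lceil\ell^3\rceil,\qquad\omega=\ell^3\sqrt{R/T}.$$
The symbol $\mathsf L$ denotes a factor $C\ell^c$ whose exponent depends only on $d,p,\alpha$, and not on $A$. Only finitely many such factors occur. Since $\omega\le\kappa\ell^{3-A/2}$, we can choose $A$ and $T_0$ so that each of them satisfies
$$\mathsf L\,\omega\le1/\ell. \tag{4.4}$$

An event is *rare* if its probability is at most $Ce^{-c\ell^3}$. A number is *negligible* if its modulus is at most $Ce^{-c\ell^2}$. A union of $T^C$ rare events is rare. If $\|W\|_{2q}\le T^C$ and $E$ is rare, then $\|W\mathbf 1_E\|_q$ is negligible by the Cauchy–Schwarz inequality. All statistics of the data considered below satisfy this moment bound, by N.1 and $\|B_J\|\le1+R$. We absorb negligible terms into larger ones.

### 4.2 Consequences of ergodicity

Since $D_t$ determines $Y_{\tau t}$, the sequence $\{D_t\}$ is a stationary Markov chain. By G.2, its $n$-step law from any state is within $\phi_n=C_0\varrho^{n-1}$ of stationarity in total variation. We use standard blocking arguments; compare Yu (1994).

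**Lemma 4.1.**

*(a) Consider at most $T+1$ sets of times, each ending at least $m$ steps before the next begins. The corresponding pieces of $\{D_t\}$ can be coupled with independent pieces having the same marginal laws, so that they agree outside a rare event.*

*(b) Let $N=\lceil T/m\rceil$. There are independent variables $V_0,\dots,V_N$ and a path $(\widetilde D_t)_{t\le T}$ that agrees with the data outside a rare event, such that $\widetilde D_t$ is a function of those $V_j$ with $|t-jm|<m$.*

*(c) If $f(D_t)$ is centered and Hilbert space valued, then $\mathbb E\|\sum_{t=1}^nf(D_t)\|^2\le Cn\,\mathbb E\|f(D_1)\|^2$.*

*Proof:* By the Markov property and induction, the joint law in (a) is within $T\phi_m$ of the product law. A maximal coupling proves (a).

For (b), condition on $D_0,D_m,\dots,D_{Nm}$. The intermediate stretches are then independent. The $j$-th can be generated from its two endpoints and an independent uniform variable $U_j$. Use (a) to replace the endpoints by independent variables $\widetilde D_{jm}$, and put $V_j=(\widetilde D_{jm},U_j)$.

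For centered real $f$, the inequality of Ibragimov (1962) gives $|\mathbb E f(D_0)f(D_n)|\le2\phi_n^{1/2}\mathbb Ef(D_0)^2$. Summing over lags and coordinates proves (c). ∎

### 4.3 Inequalities for independent variables

We use three published results.

**(I1)** (Tropp, 2015, Theorem 7.7.1.) Let $Z_j$ be independent centered symmetric matrices with $\|Z_j\|\le M$ and $\sum_j\mathbb EZ_j^2\preceq V$. For $x\ge\|V\|^{1/2}+M/3$,
$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|>x\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Mx/3}\Big).$$

**(I2)** (Pinelis, 1994, Theorem 4.1.) For independent centered Hilbert space valued $Z_j$ and $q\ge2$,
$$\Big\|\sum_jZ_j\Big\|_q\le C\sqrt q\Big(\sum_j\mathbb E\|Z_j\|^2\Big)^{1/2}+Cq\Big\|\max_j\|Z_j\|\Big\|_q .$$

**(I3)** (Boucheron, Bousquet, Lugosi, and Massart, 2005, Theorem 2.) Let $F$ be a real function of independent variables. Let $F^{(j)}$ be its value after the $j$-th variable is replaced by an independent copy. For $q\ge2$,
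$$\|F-\mathbb EF\|_q\le C\sqrt q\,\Big\|\Big(\sum_j(F-F^{(j)})^2\Big)^{1/2}\Big\|_q .$$

The constants in (I2) and (I3) are universal.

## 5 Proofs of main results

Define
$$\mathcal G=\Big\{\|\Delta\|\le\omega,\ \max_{t\le T}\|D_t\|_\infty\le\ell^2\Big\},\qquad \rho=\sup_{\|v\|=1}\|\langle v,\eta\rangle\|_q,$$
and let $\Omega_1=\max_{s\ne t}\|H_{st}\|_2$ and $\Omega_0=\max_{s,t}\|H_{st}\|_2$. Lemma 5.1 shows that $\mathcal G^c$ is rare. On $\mathcal G$, condition (4.4) gives
$$\sum_t\psi_t\otimes\psi_t\preceq2TI,\qquad\|B\|\le2,\qquad\|B-I\|\le2\omega,\qquad\|B_J\|\le4\ \text{ if }|J|\le4m. \tag{5.1}$$
All index sets $J$ are understood to be intersected with $\{1,\dots,T\}$. The lemmas used next are proved in Section 5.2, without reference to the theorems.

### 5.1 Proofs of the upper bounds in Section 3.1

**Proof of Theorem 3.1.** For a unit vector $v$, let $F=\langle v,\eta-\xi\rangle$. Since $\mathbb E\xi=0$,
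$$\langle v,\eta\rangle=\langle v,\mathbb E\eta\rangle+\langle v,\xi\rangle+(F-\mathbb EF). \tag{5.2}$$
Lemmas 5.1 and 5.3, together with (4.4), give $\rho\le\|\mathbb E\eta\|+C(1+\beta)\sqrt{\ell/T}+\rho/2$. As $\rho$ is finite,
$$\rho\le2\|\mathbb E\eta\|+C(1+\beta)\sqrt{\ell/T}. \tag{5.3}$$
By Lemma 5.4 and Theorem 3.3,
$$\|\mathbb E\eta\|\le\frac{\mathsf L}T\Big((1+\beta)\lambda^{-1/2}+\lambda^{-\theta_{p-\tau}}+\beta\lambda^{-\theta_p}\Big).$$
The first summand contributes at most $(1+\beta)T^{-1/2}$ by (4.4). Therefore
$$\rho\le C\delta. \tag{5.4}$$
Lemma 5.2 now bounds the $L^q$ norm of $\|\widehat g-g_\lambda\|_S$ by $C\Lambda_S\delta$. Taking the maximum over the $d$ components changes only the constant. This gives the root mean square bound. Markov's inequality, in the form $\mathbb P(|W|>e\|W\|_q)\le e^{-q}\le T^{-a}$, gives (3.2).

For the last assertion, (4.2) and (5.1) give $\|\widehat g-g_\lambda\|_\infty\le2\sqrt R\|\xi\|$ on $\mathcal G$. Apply Lemma 5.1 and Markov's inequality. ∎

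**Proof of Theorem 3.2.** Here $b=\lambda\Sigma_\lambda^{-1}g$. By the spectral theorem, $u=\Sigma_\lambda^{1/2}b$ has norm at most $M_h\lambda^r$. Since $b(y)=\langle u,\psi(y)\rangle$, we obtain
$$\|b\|_S\le M_h\Lambda_S\lambda^r,\qquad\beta\le\kappa M_h,\qquad\xi^b=\Delta u.$$
By (5.1), $\|\mathbb EB\xi^b\|\le C\lambda^r$. Insert this in (5.3), and bound $\mathbb EB\xi^e$ by Lemma 5.4 and Theorem 3.3. Lemma 5.2 and Markov's inequality then give (3.3).

For the stated penalty, $r>1/2$ ensures (3.1) for large $T$. The condition $r>\theta_{p-\tau}$ makes the last term in parentheses in (3.3) of smaller order than $T^{-1/2}$. This proves (3.4). ∎

**Proof of Theorem 3.3.** Recall that $0\preceq H\preceq I$. On $\mathcal G$ we have $H_{tt}\le2\|\psi_t\|^2/T$. The diagonal bound thus follows from Lemma 5.5 with $l=0$ and $O=I$.

Let $s\ne t$, and let $J$ be the set of times at distance less than $m$ from $\{s,t\}$. Put $G_{uu'}=T^{-1}\langle\psi_u,B_J\psi_{u'}\rangle$. The set $\{s,t\}\cup J^c$ splits into at most five consecutive groups, separated by gaps of at least $m$, each contained in $\{s,t\}$ or in $J^c$. By Lemma 4.1(a), the joint law of $(D_s,D_t)$ and $(D_u)_{u\notin J}$ is at negligible total variation distance from the product of these two marginals.

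We may therefore treat $B_J$ as fixed in computing $\mathbb E[G_{st}^2\mathbf 1\{\|B_J\|\le4\}]$, at negligible cost. Lemma 5.5 with $l=\tau|s-t|\ge\tau$ gives
$$\|G_{st}\|_2\le\mathsf LT^{-1}\big(\lambda^{-1/2}+\lambda^{-\theta_{p-\tau}}\big).$$
Next, (4.3) yields
$$H_{st}=G_{st}(1-H_{tt})-\sum_{u\in J\setminus\{t\}}G_{su}H_{ut}.$$
Only off-diagonal entries of $H$ occur in the sum, and $|G_{su}|\le4R/T$ on $\mathcal G$. Taking $L^2$ norms and maximizing over $s\neq t$, we find
$$\Omega_1\le\mathsf LT^{-1}\big(\lambda^{-1/2}+\lambda^{-\theta_{p-\tau}}\big)+\frac{16mR}T\,\Omega_1.$$
The last coefficient is at most $1/2$ by (4.4), which completes the proof. ∎

### 5.2 Auxiliary concentration results and their proofs

**Lemma 5.1.** *Under G.1, G.2, K.1 and N.1, the event $\mathcal G^c$ is rare. Moreover, for every unit vector $v$,*
$$\|\langle v,\xi\rangle\|_q\le C(1+\beta)\sqrt{\ell/T},\qquad\|\xi\|_q\le C\sqrt{R\ell/T}.$$

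*Proof:* The event $\max_t\|D_t\|_\infty>\ell^2$ is rare by G.1 and N.1. To bound $\Delta$, split the times into residue classes modulo $m$. Each class has $n\ge T/(2m)$ elements, which we may take to be independent by Lemma 4.1(a).

Let $\Pi$ be a finite-rank orthogonal projection, and let $\Pi_1\preceq\Pi$ be one of rank one. Apply (I1) to the matrices $\Pi(\psi_t\otimes\psi_t-\Gamma)\Pi$, with
$$M=R,\qquad V=nR(\Pi\Gamma\Pi+\Pi_1),\qquad x=n\omega.$$
Here $nR\le\|V\|\le2nR$ and $n\omega^2/R\ge c\ell^3$. Hence the class average has norm greater than $\omega$ with probability at most $8(R+1)e^{-c\ell^3}$. Let $\Pi\uparrow I$. Since $\Delta$ is a convex combination of the class averages, $\mathcal G^c$ is rare.

The summands $W_t=(e_t+b_t)\psi_t-\zeta$ of $T\xi$ are centered and satisfy
$$\mathbb E\langle v,W_t\rangle^2\le\sigma^2+\beta^2,\qquad\mathbb E\|W_t\|^2\le(\sigma^2+M_g^2)R,\qquad\|W_t\|_q\le\mathsf L(1+\beta)\sqrt R.$$
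Group them into consecutive blocks of length $m$. Apply Lemma 4.1(a) and (I2) to the odd and even blocks separately. By Lemma 4.1(c), the variance terms in (I2) give the two claimed bounds. Since $T^{1/q}\le e$, the maximum term contributes at most $\mathsf L(1+\beta)\sqrt R/T$. This is at most $(1+\beta)T^{-1/2}\le C\sqrt{R/T}$. ∎

The next lemma passes from single directions to suprema.

**Lemma 5.2.** *For every $S$, we have $\big\|\|\widehat g-g_\lambda\|_S\big\|_q\le C\Lambda_S\rho+T^{-1}$.*

*Proof:* Use K.3 with $u=T^3$. On $\mathcal G$, the mean squared residual of $\widehat g$ is at most $\ell^4$, by comparison with $f=0$. If $x,x'$ lie in the same class, (4.1) gives
$$|(\widehat g-g_\lambda)(x)-(\widehat g-g_\lambda)(x')|\le\frac1\lambda\Big(\frac{\ell^2+M_g}u+2\kappa^2M_g\,\pi(\|y\|_\infty>u)^{1/2}\Big)\le\frac1{2T}.$$
Choose one point of $S$ from every class that meets $S$. By (4.2), the maximum error over these points has $L^q$ norm at most $T^{3A_0/q}\Lambda_S\rho\le C\Lambda_S\rho$. ∎

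We now show that the nonlinear part of the error is almost deterministic.

**Lemma 5.3.** *For a unit vector $v$ and $F=\langle v,\eta-\xi\rangle$,*
$$\|F-\mathbb EF\|_q\le\mathsf L\omega\big((1+\beta)T^{-1/2}+\rho\big).$$

*Proof:* Let $E=\|\widehat g-g_\lambda\|_\infty$. Regard $F$ and $E$ as functions of the path, and set both to zero outside $\mathcal G$. They are then bounded by $T^C$. We evaluate them on the path $\widetilde D$ of Lemma 4.1(b). These modifications change their means and $L^q$ norms negligibly.

Let a superscript $(j)$ indicate that $V_j$ is replaced by an independent copy $V_j'$. This changes the path only on $J_j=\{t:|t-jm|<m\}$. Consider also the path obtained by making all the even replacements at once, and the path obtained by making all the odd ones. On $J_j$, the path $\widetilde D^{(j)}$ agrees with the one of the same parity as $j$. All these paths have the same law, so outside a rare event they all lie in $\mathcal G$. We work on that event.

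Subtracting the equations $(I+\Delta)\eta=\xi$ for the two paths gives
$$F-F^{(j)}=\langle(B-I)v,\xi-\xi^{(j)}\rangle-\langle Bv,(\Delta-\Delta^{(j)})\eta^{(j)}\rangle.$$
Let $\Psi_j$ be the list of the at most $4m$ vectors $\psi_t,\psi_t^{(j)}$ with $t\in J_j$. On each path $|e_t+b_t|\le\mathsf L(1+\beta)$. Also, (4.2) gives $|\langle f,\eta^{(j)}\rangle|\le E^{(j)}$ for $f\in\Psi_j$. Therefore
$$(F-F^{(j)})^2\le\frac{\mathsf L}{T^2}\sum_{f\in\Psi_j}\Big((1+\beta)^2\langle(B-I)v,f\rangle^2+(E^{(j)})^2\langle Bv,f\rangle^2\Big).$$
The sets $J_j$ of one parity are disjoint. Applying (5.1) to the original, even and odd paths gives $\sum_j\sum_{f\in\Psi_j}f\otimes f\preceq8TI$. Hence
$$\Big(\sum_j(F-F^{(j)})^2\Big)^{1/2}\le\mathsf LT^{-1/2}\Big((1+\beta)\omega+\max_jE^{(j)}\Big).$$
By Lemma 5.2, $\|\max_jE^{(j)}\|_q\le C\|E\|_q\le C(\sqrt R\rho+T^{-1})$. The claim follows from (I3) and $\sqrt{R/T}\le\omega$. ∎

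The mean of the error is controlled by the hat matrix. Its noise part involves only off-diagonal entries.

**Lemma 5.4.** *We have $\|\mathbb EB\xi^e\|\le\mathsf L(\Omega_1+T^{-1})$ and $\|\mathbb EB\xi^b\|\le\mathsf L(\beta\Omega_0+T^{-1})$.*

*Proof:* Fix a unit vector $v$ and put $u_s=\langle v,B\psi_s\rangle$. On $\mathcal G$ we have $\sum_su_s^2\le8T$.

For $|J|\le2m$ and $s\in J$, put $\widetilde u_s=\langle v,B_J\psi_s\rangle$. By (4.3), $\widetilde u=u_J+H_{JJ}\widetilde u$. On $\mathcal G$ we have $\|H_{JJ}\|\le2|J|R/T\le1/2$, so $\|\widetilde u\|\le2\|u_J\|$. A second use of (4.3) gives, on $\mathcal G$ and for every $f$,
$$|\langle v,(B_J-B)f\rangle|\le\frac2T\Big(\sum_{s\in J}u_s^2\Big)^{1/2}\Big(\sum_{s\in J}\langle\psi_s,Bf\rangle^2\Big)^{1/2}. \tag{5.5}$$

For $\xi^e$, take $J_t=\{s:t<s<t+m\}$. Then $B_{J_t}\psi_t$ is a function of $\psi_1,\dots,\psi_t$ and $(D_s)_{s\ge t+m}$. By Lemma 4.1(a), the latter may be made independent of $D_1,\dots,D_t$. Since $e_t$ is centered and independent of $\psi_1,\dots,\psi_t$, the expectation $\mathbb E[e_t\langle v,B_{J_t}\psi_t\rangle]$ is negligible. By (5.5) and the Cauchy–Schwarz inequality, up to a negligible term,
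$$|\mathbb E\langle v,B\xi^e\rangle|\le\mathsf L\Big(\frac1T\,\mathbb E\,\mathbf 1_{\mathcal G}\sum_t\sum_{s\in J_t}u_s^2\Big)^{1/2}\Big(\frac1T\sum_t\sum_{s\in J_t}\mathbb EH_{st}^2\Big)^{1/2}\le\mathsf L\Omega_1.$$
The last step uses $t\notin J_t$.

For $\xi^b$, take $J_t=\{s:|s-t|<m\}$. The vector $b_t\psi_t-\zeta$ is centered, so Lemma 4.1(a) shows that $\mathbb E\langle v,B_{J_t}(b_t\psi_t-\zeta)\rangle$ is negligible. In (5.5), the choice $f=b_t\psi_t$ contributes at most $\mathsf L\beta\Omega_0$ by the same calculation. The choice $f=\zeta$ contributes at most $\mathsf L/T$, since $\sum_s\langle\psi_s,B\zeta\rangle^2\le8TM_g^2$ on $\mathcal G$. ∎

The next lemma is the source of the exponents $\theta_k$.

**Lemma 5.5.** *Let $l\ge0$ and $k=\max\{p-l,0\}$. For every deterministic operator $O$ with $\|O\|\le1$,*
$$\mathbb E\langle\psi(Y_0),O\psi(Y_l)\rangle^2\le\mathsf L\big(\lambda^{-1}+\lambda^{-2\theta_k}\big).$$

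*Proof:* Write $Y_0=(Z,W)$ and $Y_l=(V,Z)$, where $Z\in\mathcal X^k$ is the shared part. Some of these vectors may be empty. By (1.1) and N.2, the conditional densities of $V$ given $Y_0$, and of $Z$ given $W$, are bounded by a constant.

At negligible cost, restrict all coordinates of $V$ and $Z$ to $[-\ell^2,\ell^2]$. Let $Q=\mathcal X^k\cap[-\ell^2,\ell^2]^{dk}$. Integrating over the value $x$ of $V$ costs a factor $\mathsf L$. It therefore suffices to bound, uniformly in $x$,
$$\mathbb E\big[\langle\psi(Y_0),f(Z)\rangle^2\mathbf 1_Q(Z)\big],\qquad f(z)\doteq O\psi(x,z). \tag{5.6}$$
If $k=0$, then $f$ is constant, and (5.6) is at most $R$ because $\Gamma\preceq I$.

Let $k\ge1$. For $j\ge1$, split the cube into $2^{jdk}$ equal subcubes. Assumption K.2 provides a piecewise polynomial $f_j$ with
$$\sup_Q\|f-f_j\|\le\mathsf L2^{-j\alpha}\lambda^{-1/2}.$$
The same holds for $f_0=0$. The increment $f_j-f_{j-1}$ takes values in a fixed subspace of dimension at most $C2^{jdk}$. If $\Pi_j$ projects onto this subspace, then $\mathbb E\|\Pi_j\psi(Y_0)\|^2=\operatorname{tr}(\Pi_j\Gamma)\le C2^{jdk}$. Thus
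$$\big\|\langle\psi(Y_0),(f_j-f_{j-1})(Z)\rangle\mathbf 1_Q(Z)\big\|_2\le\mathsf L2^{j(dk/2-\alpha)}\lambda^{-1/2}.$$
Choose $j_*\le C\ell$ with $2^{j_*}\asymp\lambda^{-1/(dk+2\alpha)}$. The sum of these bounds over $j\le j_*$ is at most $\mathsf L(\lambda^{-1/2}+\lambda^{-\theta_k})$.

The remainder satisfies $\sup_Q\|f-f_{j_*}\|^2\le\mathsf L\lambda^{-\theta_k}$. By Lemma 5.6, its contribution to (5.6) is at most $\mathsf L\lambda^{-\theta_k}(\lambda^{-1/2}+\lambda^{-\theta_k})$. This proves the lemma. ∎

The last lemma uses a higher-order version of the classical bound on nearest neighbor distances; see Györfi, Kohler, Krzyżak, and Walk (2002, Chapter 6) for the latter. It needs no lower bound on the design density.

**Lemma 5.6.** *Let $k\ge1$, and let $Z,W,Q$ be as above. For every measurable map $f$ from $Q$ to the unit ball of the RKHS,*
$$\mathbb E\big[\langle\psi(Z,W),f(Z)\rangle^2\mathbf 1_Q(Z)\big]\le\mathsf L\big(\lambda^{-1/2}+\lambda^{-\theta_k}\big).$$

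*Proof:* Let $N=\lceil\lambda^{-1/2}+\lambda^{-\theta_k}\rceil$. Given $W$, let $Z_1=Z,Z_2,\dots,Z_N$ be i.i.d. Let $n_0$ be the dimension of the space of real polynomials of degree at most $\lfloor\alpha\rfloor$ on $\mathbb R^{dk}$. Define
$$\mathsf d_j=\mathbf 1_Q(Z_j)\min\Big\{\Big\|\psi(Z_j,W)-\sum_{u\ne j}c_u\psi(Z_u,W)\Big\|:\ \sum_uc_u^2\le n_0\Big\}.$$
We claim that, for every realization,
$$\sum_{j=1}^N\mathsf d_j^2\le\frac{\mathsf L}\lambda\sum_{n=1}^Nn^{-2\alpha/(dk)}. \tag{5.7}$$

To see this, remove the points lying in $Q$ one at a time. Suppose $n>n_0$ remain. Split the cube into $M^{dk}$ equal subcubes, where $M=\lfloor((n-1)/n_0)^{1/(dk)}\rfloor\ge cn^{1/(dk)}$. One subcube contains $n_0+1$ remaining points. Some nontrivial linear combination of the evaluations at these points vanishes on all polynomials of degree at most $\lfloor\alpha\rfloor$.

Scale this combination so that a coefficient of largest modulus equals one, say at $Z_j$. The other $n_0$ coefficients then have modulus at most one, and K.2 gives
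$$\mathsf d_j\le(n_0+1)L(2\ell^2/M)^\alpha\lambda^{-1/2}\le\mathsf Ln^{-\alpha/(dk)}\lambda^{-1/2}.$$
Remove $Z_j$ and continue. For the last $n_0$ or fewer points, use $\mathsf d_j^2\le R$. This proves (5.7).

By exchangeability and the choice of $N$,
$$\mathbb E\mathsf d_1^2\le\mathsf L\lambda^{-1}\big(N^{-1}+N^{-2\alpha/(dk)}\big)\le\mathsf L\big(\lambda^{-1/2}+\lambda^{-\theta_k}\big).$$
When $Z_1\in Q$, the definition of $\mathsf d_1$ gives
$$\langle\psi(Z_1,W),f(Z_1)\rangle^2\le2\mathsf d_1^2+2n_0\sum_{u=2}^N\langle\psi(Z_u,W),f(Z_1)\rangle^2.$$
For $u\ge2$, the pair $(Z_u,W)$ has law $\pi$, and $Z_1$ has a bounded density given this pair. Each summand, restricted to $Z_1\in Q$, therefore has mean at most $C\int_Q\langle f(z),\Gamma f(z)\rangle\,dz\le\mathsf L$. The sum contributes at most $\mathsf LN$, as required. ∎

## 6 Lower bounds for Gaussian noise and their proofs

**Proof of Theorem 3.4.** Let $Z$ be standard normal with distribution function $\Phi$, and write $y=(y_1,\dots,y_{dp})$ in scalar coordinates. In case (b), we subtract the constant $g$ from each of the $p$ blocks of $y$ before evaluating any feature. In both cases, the features are then evaluated at windows of the i.i.d. sequence $\{\varepsilon_t\}$. We work with the first component.

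*Step 1: The kernel.* Take a smooth $\varphi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\varphi(1/2)=1$. For $j\in\mathbb N$, let $\chi_j$ be the odd function given for $x\ge0$ by
$$\chi_j(x)=2^{-j}\varphi\big(j(j+1)(x-1)-j\big)+\varphi(x-j-1).$$
The two bumps lie in $(1+\frac1{j+1},1+\frac1j)$ and $(j+1,j+2)$. Hence the $\chi_j$ have disjoint supports, and $\chi_j(j+3/2)=1$. The second bump has Gaussian mass at most $e^{-j^2/2}$. It follows that
$$\nu_j\doteq\mathbb E\chi_j(Z)^2\asymp\frac{4^{-j}}{j^2},\qquad\mathbb E\chi_j(Z)^4\le C\frac{16^{-j}}{j^2},\qquad\mathbb E[Z\chi_j(Z)]\ge\mathbb E[\tanh(Z)\chi_j(Z)]\ge c\frac{2^{-j}}{j^2}. \tag{6.1}$$

For $n\in\mathbb N^{dk}$, put $\mu_n=\|n\|^{-dk-2\alpha}$. We define further features $f_n$ as follows.

In case (a), let $y^+$ and $y^-$ be the first and the last $p-1$ blocks of $y$. Set
$$f_n(y)=\frac{c_n(y^+)+c_n(y^-)}{\sqrt2},\qquad c_n(z)=\prod_{l=1}^{dk}\sqrt2\cos\big(2\pi n_l\Phi(z_l)\big).$$
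Each cosine factor is even and has Gaussian mean zero. The $f_n$ are thus orthonormal in $L^2(\pi)$ and even in every coordinate.

In case (b), let $w=(1+\frac12\tanh)^{1/2}$, and let $\Phi_w$ be the distribution function of the density $w^2\Phi'$. Put $U(y)=(\Phi_w(y_1),\Phi(y_2),\dots,\Phi(y_{dp}))$. Each $n$ now indexes the two features
$$\sqrt2\,w(y_1)\cos\big(2\pi n'U(y)\big),\qquad\sqrt2\,w(y_1)\sin\big(2\pi n'U(y)\big),$$
and sums over $n$ include both. They are orthonormal, because $U$ is uniform under $w^2d\pi$. Each has Gaussian mean zero in the coordinate $y_{dp}$.

In both cases, define
$$K(x,y)=\sum_j\chi_j(x_1)\chi_j(y_1)+\sum_n\mu_nf_n(x)f_n(y).$$
The features are orthogonal in $L^2(\pi)$, to each other and to the constants. Therefore $g_\lambda=0$ and $\zeta=0$. Moreover, $\{\chi_j\}\cup\{\sqrt{\mu_n}f_n\}$ is an orthonormal basis of the RKHS consisting of eigenvectors of $\Sigma$, with eigenvalues $\nu_j$ and $\mu_n$.

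Assumption K.1 holds since $\sum_n\mu_n<\infty$. The map $x\mapsto(\chi_j(x))_j$ has bounded derivatives of all orders as a map into the square-summable sequences. Derivatives of $f_n$ of order $l$ are bounded by $C\|n\|^l$. The argument for (3.6) thus gives K.2.

For K.3, the second sum defining $K$ is a uniformly Hölder function of finitely many bounded variables: the $\Phi(x_l)$ in case (a), and $U(x),w(x_1)$ in case (b). The first sum is Lipschitz in $x_1$, and has modulus at most $2^{-u}$ when $|y_1|\le u$ and $|x_1|>u+2$. Grids of polynomial size therefore give K.3.

*Step 2: Reduction to one coefficient.* Choose $j\le C\ell$ with $\nu_j\asymp\lambda$, and let $v=\chi_j$. Then $\langle v,\psi(y)\rangle=\chi(y_1)$, where $\chi\doteq\chi_j/\sqrt{\nu_j+\lambda}$.

Take the difference of the values of $\widehat g$ at $y_1=\pm(j+3/2)$, and average it over independent standard normal $y_2,\dots,y_{dp}$. This annihilates every feature except $\chi_j$, and yields $2\langle v,\widehat g\rangle$. Hence
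$$\|\widehat g\|_\infty\ge|\langle v,\widehat g\rangle|\ge c\lambda^{-1/2}|\langle v,\eta\rangle|. \tag{6.2}$$

*Step 3: The mean.* Put $\mathcal D=\sum_n\mu_n/(\mu_n+\lambda)\asymp\lambda^{-\theta_k}$. By Lemma 4.1(c), (6.1) and the disjointness of the supports,
$$\mathbb E\|\xi\|^2\le\frac{C(\mathcal D+\ell)}T,\qquad\mathbb E\|\Delta v\|^2\le\frac CT\int\chi^2\|\psi\|^2d\pi\le\frac{C(\mathcal D+\ell^2)}T.$$
Since $B=I-\Delta+\Delta B\Delta$, it follows that
$$\big|\mathbb E\langle v,\eta\rangle+\mathbb E\langle\Delta v,\xi\rangle\big|\le\mathsf L\omega\,\mathcal D/T. \tag{6.3}$$
Since $\mathbb E\xi=0$,
$$\mathbb E\langle\Delta v,\xi\rangle=\frac1{T^2}\sum_{s=0}^{T-1}\sum_{t=1}^T\mathbb E\big[\chi(\varepsilon_{1,s})\langle\psi(Y_s),\psi(Y_{t-1})\rangle X_{1,t}\big].$$
Expand the inner product in the eigenbasis. The bump features contribute $\chi(\varepsilon_{1,s})^2\chi(\varepsilon_{1,t-1})X_{1,t}$. This is odd in $\varepsilon_{1,t-1}$, so it has mean zero. It remains to treat the $f_n$.

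In case (a), terms with $s\ne t$ are odd in $\varepsilon_{1,t}$ and vanish. For $s=t$, write $C_t=c_n(Y_t^+)$, so that
$$f_n(Y_t)f_n(Y_{t-1})=\tfrac12(C_t+C_{t-1})(C_{t-1}+C_{t-2}).$$
Given $X_t$, each of the three cross products has mean zero, as one sees by integrating out its oldest observation. The square $C_{t-1}^2$ has conditional mean one. Each of the $T-1$ terms with $s=t$ therefore equals $\frac12\mathcal D\,\mathbb E[Z\chi(Z)]$.

In case (b), let $s\ne t-1$. Since $dp\ge2$, the last coordinate of the earlier of the two windows appears in no other factor. Integrating it out gives zero. For $s=t-1$, the identity $\cos^2+\sin^2=1$ and $\mathbb EX_{1,t}=1$ show that the term equals
$$\mathcal D\,\mathbb E[w(Z)^2\chi(Z)]=\tfrac12\mathcal D\,\mathbb E[\tanh(Z)\chi(Z)].$$

By (6.1), the surviving terms are at least $c\mathcal D/\ell$ in both cases. Combining this with (6.3) and (4.4), we obtain
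$$|\mathbb E\langle v,\eta\rangle|\ge c\,\mathfrak m,\qquad\mathfrak m\doteq\lambda^{-\theta_k}/(T\ell).$$

*Step 4: The fluctuations.* The summands of $\langle v,\xi\rangle=T^{-1}\sum_tX_{1,t}\chi(\varepsilon_{1,t-1})$ are uncorrelated because $\chi$ is odd. Hence $\operatorname{Var}\langle v,\xi\rangle\asymp1/T$.

We have $\beta=0$ in case (a) and $\beta=1$ in case (b). In both cases (5.4) gives $\rho\le\mathsf L(T^{-1/2}+\mathfrak m)$. By Lemma 5.3 and (4.4),
$$\|F-\mathbb EF\|_2\le(T^{-1/2}+\mathfrak m)/\ell.$$
The first two terms of (5.2) are orthogonal in $L^2(\mathbb P)$. Thus $\|\langle v,\eta\rangle\|_2\ge c(T^{-1/2}+\mathfrak m)$, and (6.2) proves (3.5).

For the stated values of $\gamma$, we have $\gamma\theta_k>1-\gamma/2>1/2$, so $\mathfrak m\sqrt T\to\infty$. By Chebyshev's inequality, $|\langle v,\eta\rangle|\ge c\mathfrak m$ with probability tending to one. Since $\lambda^{-1/2}\mathfrak m\to\infty$, the last assertion follows from (6.2). ∎

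**Proof of Theorem 3.5.** Let $\pi_0$ be the standard Gaussian law on $\mathbb R^{dp}$, which is stationary for $g=0$. Let $\Sigma_0$ be the corresponding covariance operator.

*Step 1: An eigenfunction with a large supremum.* Put $\varsigma=\sqrt{1+8b_0}$ and $z=(\varsigma-1)/(\varsigma+1)$. In one dimension the eigenvalues are proportional to $z^n$, $n\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1). In the variable $u=x\sqrt{\varsigma/2}$, the eigenfunctions of unit RKHS norm are
$$f_n(u)=C\Big(\frac{z^n}{2^nn!}\Big)^{1/2}e^{-t_0u^2}\mathrm H_n(u),\qquad t_0=\frac{\varsigma-1}{2\varsigma}.$$
Here $\mathrm H_n$ is the Hermite polynomial for the weight $e^{-u^2}$. For even $n$, its generating function gives
$$\int e^{-tu^2}\mathrm H_n(u)\,du=\sqrt{\pi/t}\;\frac{n!}{(n/2)!}\,(1/t-1)^{n/2}.$$
Take $t=t_0+1/n$ and note that $1/t_0-1=1/z$. For large even $n$,
$$\int f_n(u)e^{-u^2/n}du\ge c\Big(2^{-n}\binom n{n/2}\Big)^{1/2}\ge cn^{-1/4}.$$
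Hence $\|f_n\|_\infty\ge cn^{-3/4}$. Multiply by $f_0$ in the other coordinates and choose a suitable even $n\asymp\ell$. We obtain $f$ with
$$\|f\|=1,\qquad\Sigma_0f=\mu f,\qquad\mu\asymp T^{-1/(2r)},\qquad c\ell^{-3/4}\le\|f\|_\infty\le1.$$

*Step 2: An admissible alternative.* Let $Q=[-\ell^2,\ell^2]^{dp}$ and $\Sigma_Q=\int_QK_y\otimes K_y\,\pi_0(dy)$. For a small constant $c_1>0$, put
$$g^*=\big(c_1\Sigma_Q^{r-1/2}f,0,\dots,0\big)'.$$
Operator monotonicity of fractional powers gives $\|\Sigma_0^{r-1/2}-\Sigma_Q^{r-1/2}\|\le\pi_0(Q^c)^{r-1/2}$. So $g_1^*$ differs negligibly from $c_1\mu^{r-1/2}f$ in the RKHS norm. In particular, $\ell^2\|g^*\|_\infty\to0$.

The stationary law $\pi_*$ of $g^*$ is a mixture of $p$-step transition laws. Their densities are products of Gaussian factors shifted by at most $\|g^*\|_\infty$. Thus $d\pi_*/d\pi_0\to1$ uniformly on $Q$. It follows that $\|\pi_*-\pi_0\|_{\rm TV}\to0$, and that the covariance operator $\Sigma_*$ of $\pi_*$ satisfies $\Sigma_Q\preceq2\Sigma_*$ for large $T$.

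Operator monotonicity now gives $\Sigma_Q^{2r-1}\preceq2\Sigma_*^{2r-1}$. By Douglas' factorization lemma, $\Sigma_Q^{r-1/2}=\Sigma_*^{r-1/2}O$ for some $O$ with $\|O\|\le\sqrt2$. Hence $g^*\in\mathcal F_r$ if $c_1\le1/\sqrt2$.

*Step 3: Testing.* Start the chains for $g=0$ and $g=g^*$ both from $Y_0\sim\pi_0$. The Kullback–Leibler divergence of the first path law relative to the second is
$$\tfrac12pT\|g_1^*\|_{L^2(\pi_0)}^2\le Cc_1^2T\mu^{2r}\le Cc_1^2.$$
Starting the second chain from $\pi_*$ instead changes its law by $o(1)$ in total variation. By Pinsker's inequality, the two stationary path laws are within $1/2$ in total variation for small $c_1$ and large $T$. Every test between them therefore errs with probability at least $1/4$ under one of the two. Since $\|g^*\|_\infty\ge cT^{-(2r-1)/(4r)}\ell^{-3/4}$, the theorem follows. ∎
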